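\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}{\tilde{n}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip under Static Jamming: \\ The $n^{2/3}$ Robustness Limit for \\ Connected Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that track a changing file through updates from a source and memoryless gossip, while $\tn\leq n$ jammers permanently cut inter-node links. Kaswan and Ulukus showed that a ring whose source updates all nodes equally keeps the order of its average \emph{version age} up to $\sqrt n$ jammers. We find how far this threshold can be raised if we may choose any connected network of bounded degree and any causal source policy with the same total update rate. The answer is $n^{2/3}$. If $\Delta_0$ is the age of such a network with a uniform source and no jammers, then age $O(\Delta_0)$ can be guaranteed only if $\tn=O(\min\{\sqrt{n\Delta_0},\,n/\Delta_0\})$, even by a source that knows the jammed links. This bound is attained by every connected vertex-transitive network of bounded degree. On these networks, the optimal age under worst-case jamming is $\Theta(\Delta_0+\tn\Delta_0^2/n+\tn^2/n)$, and it is achieved by updating each node at a rate proportional to its current age. In particular, no source policy improves the $\sqrt n$ threshold of the ring, whereas the wrap-around square grid reaches $n^{2/3}$.
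\end{abstract}

\section{Introduction}

We study the largest number of jammers that a sparse gossip network can withstand. Kaswan and Ulukus \cite{KU22} considered a ring of $n$ nodes, each updated by a source at rate $\frac{\lambda}{n}$, and showed that cutting $\tn$ links results in an average version age of order $\sqrt n+\tn$. The ring is therefore robust against $\sqrt n$ jammers, in the sense that this many jammers leave the order of its age unchanged. Their model fixes both the topology and the way in which the source spends its update rate. Freeing these two choices raises three questions: Can a better source make the ring more robust? Can another topology with a bounded number of links per node beat $\sqrt n$? Is there a number of jammers that defeats every such topology and every source?

Gossip protocols \cite{Demers87} spread data through random exchanges between neighbors. For data that keep changing, Yates \cite{Yates21} measured their performance by the version age, which counts how many versions a node lags behind the source, and derived a recursion for its mean. With a uniform source, the version age is of order $\log n$ in a fully connected network \cite{Yates21}, $\sqrt n$ in a ring \cite{BBU21}, and $n^{1/3}$ in a square grid \cite{SU23,MM24}. Maranzatto and Michelen \cite{MM24} determined its order in all bounded-degree graphs in terms of the growth of balls. A survey is given in \cite{Survey}.

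The closest works to ours are \cite{KU22} and its extension \cite{KU23}, which shows that a fully connected network is robust against $n\log n$ jammers. Both keep the source uniform. Adaptation has been studied in the absence of jammers: \cite{MU23} adapts the gossip rates to the ages, \cite{MUfair} tunes the source rates in sparse networks, and \cite{HA26} optimizes sampling and transmission decisions.

In this paper, we let the source use any causal policy of total rate $\lambda$ on a connected network of bounded degree, and we keep the static link jammers of \cite{KU22}. Let $\Delta_0$ be the average age of the network with a uniform source and no jammers. We show in Theorem~\ref{thm:lower} that the age can be kept at $O(\Delta_0)$ against every placement of $\tn\le n$ jammers only if
\begin{align}\label{eqn:threshold}
\tn=O\left(\min\left\{\sqrt{n\Delta_0},\ \frac{n}{\Delta_0}\right\}\right)=O(n^{2/3}).
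\end{align}
The two terms come from two attacks. A network with small $\Delta_0$ is hurt by the isolation of single nodes. A network with large $\Delta_0$ necessarily contains many regions that are cheap to cut off, which we prove in Theorem~\ref{thm:position} without any symmetry assumption.

We then show in Theorem~\ref{thm:upper} that, if the network is also vertex-transitive, the optimal age under worst-case jamming is
\begin{align}\label{eqn:law}
\Theta\left(\Delta_0+\frac{\tn\Delta_0^2}{n}+\frac{\tn^2}{n}\right).
\end{align}
The policy that achieves (\ref{eqn:law}) observes the ages of the nodes, but knows neither the topology nor the jammed links. For the ring, (\ref{eqn:law}) reduces to $\sqrt n+\tn$, so the worst-case scaling in \cite{KU22} cannot be improved by any source. For the wrap-around square grid, it gives the threshold $n^{2/3}$, which meets (\ref{eqn:threshold}). Both changes to the model of \cite{KU22} are needed, since without information from the network no connected bounded-degree topology beats $\sqrt n$ (Corollary~\ref{cor:blind}). Finally, the same policy raises the threshold of the fully connected network from $n\log n$ to $n^{3/2}\sqrt{\log n}$, which is also optimal.

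Several of our tools are borrowed. Lemma~\ref{lem:drift} is an inequality form of the recursion in \cite{Yates21}, and Lemmas~\ref{lem:distance} and~\ref{lem:propagation} adapt the first passage arguments of \cite{MM24} to adaptive sources. Lemma~\ref{lem:partition} is a form of the square-root law in age-optimal scheduling \cite{YCYW17,Kadota18}. Ball growing comes from \cite{Awerbuch85,LR99}, and the path averaging in Lemma~\ref{lem:routing} from \cite{BS92,CSC93}. Sampling in proportion to a current cost is familiar from online facility location \cite{Meyerson01}. The only result that we use without proof is a growth theorem of Tessera and Tointon \cite{TT}, which is not needed for the lower bounds, the ring or the grid.

\section{System Model and Preliminaries}\label{sec:model}

The network is a connected undirected graph $G$ on $n$ nodes with maximum degree at most $d$. New versions of a file appear at the source according to a Poisson process $N(t)$ of rate $\lambda_s$. Each node $u$ sends its version to each neighbor according to an independent Poisson process of rate $\lambda/\deg(u)$, and the receiver keeps the newer version. The jammers remove a fixed set $F$ of at most $\tn$ links, leaving the graph $G-F$ with unchanged rates on the other links. As in \cite{KU22}, transmissions from the source are not jammed.

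Let $\Delta_i(t)$ be the number of versions by which node $i$ lags behind the source, with $\Delta_i(0)=0$. We write $\Delta_S(t)=\min_{i\in S}\Delta_i(t)$ and $Z(t)=\sum_i\Delta_i(t)$.

A \emph{policy} $\pi$ decides when, and to which single node, the source sends its current version. It may be randomized and may use $G$, $F$ and the whole past of the system, but not the future of the Poisson processes. A source transmission takes effect after any other event at the same instant. The number $M(T)$ of source transmissions in $[0,T]$ must satisfy $\limsup_{T\to\infty}\E[M(T)]/T\le\lambda$. We define
\begin{align}
\Delta^\pi(F)&=\limsup_{T\to\infty}\frac{1}{nT}\int_0^T\E[Z(t)]\,dt,\\
\Delta^*(\tn)&=\max_{|F|\le\tn}\ \inf_\pi\ \Delta^\pi(F).
\end{align}
Thus, a lower bound on $\Delta^*(\tn)$ holds even if the policy is chosen after the jammers are placed.

The \emph{uniform} policy of \cite{KU22} updates each node at rate $\frac{\lambda}{n}$, and $\Delta_0$ denotes its average age when $F=\emptyset$. The \emph{proportional} policy, denoted by $p$, updates node $i$ with intensity $\lambda\Delta_i(t)/Z(t)$, and is idle when $Z(t)=0$. A sequence of networks is \emph{robust} against $\tn=\tn(n)$ jammers if $\Delta^*(\tn)=O(\Delta_0)$.

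We write $\kappa=\lambda_s/\lambda$. Throughout, $d$, $\lambda$ and $\lambda_s$ are fixed, and $n$ is sufficiently large in terms of them. All constants, including those in asymptotic notation, depend only on these three parameters.

For a fixed horizon $T$, let $\langle Y\rangle=\frac1T\int_0^T\E[Y(t)]\,dt$, and put $v_S=\langle\Delta_S\rangle$, $v_i=v_{\{i\}}$ and $\bar v=\langle Z\rangle/n$. These are finite because $\Delta_i(t)\le N(t)$. Our upper bounds on them hold for every $T$, so no steady state needs to be assumed. For $u\notin S$, let $\lambda_u(S)$ be the total gossip rate from $u$ into $S$ in $G-F$.

\begin{lemma}\label{lem:drift}
Under the uniform and the proportional policies, every nonempty set $S$ satisfies
\begin{align}\label{eqn:gossipdrift}
\sum_{u\notin S}\lambda_u(S)\left(v_S-v_{S\cup\{u\}}\right)\le\lambda_s.
\end{align}
Moreover,
\begin{align}\label{eqn:setage}
v_S\le\begin{cases}\kappa n/|S|, & \text{uniform policy},\\
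\sqrt{\kappa n\bar v/|S|}, & \text{proportional policy}.\end{cases}
\end{align}
\end{lemma}

\begin{Proof}
Let $\mu_S(t)$ be the intensity of source transmissions into $S$. The process $\Delta_S$ increases by one at rate $\lambda_s$, falls to $\Delta_{S\cup\{u\}}$ at rate $\lambda_u(S)$, and falls to zero at rate $\mu_S$. Since $\E[\Delta_S(T)]\ge0=\Delta_S(0)$, Dynkin's formula gives
\begin{align}
\sum_{u\notin S}\lambda_u(S)\left(v_S-v_{S\cup\{u\}}\right)+\langle\mu_S\Delta_S\rangle\le\lambda_s.
\end{align}
All terms on the left are nonnegative. This proves (\ref{eqn:gossipdrift}), and also $\langle\mu_S\Delta_S\rangle\le\lambda_s$. For the uniform policy, we substitute $\mu_S=\lambda|S|/n$. For the proportional policy, $\mu_S\ge\lambda|S|\Delta_S/Z$, where $0/0=0$. Hence $\langle\Delta_S^2/Z\rangle\le\kappa/|S|$, and the Cauchy--Schwarz inequality gives $v_S^2\le\langle\Delta_S^2/Z\rangle\langle Z\rangle\le\kappa n\bar v/|S|$.
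\end{Proof}

\begin{lemma}\label{lem:distance}
Under either policy, if all nodes of a nonempty set $S$ are within distance $r$ of node $i$ in $G-F$, then $v_i\le v_S+C_1r$, where $C_1=2d\kappa\ln(2d+2)$.
\end{lemma}

\begin{Proof}
We may take $r$ to be an integer. Consider an auxiliary Markov chain $A_t$ on sets of nodes, which starts from $\{i\}$ and moves from $A$ to $A\cup\{u\}$ at rate $\lambda_u(A)$. By (\ref{eqn:gossipdrift}), $v_{A_t}+\lambda_st$ is a submartingale. Let $\tau_u$ be the time at which $u$ joins $A_t$, and let $\tau=\max_{u\in S}\tau_u$.

Following a shortest path from $i$ to $u\in S$ shows that $\tau_u$ is stochastically dominated by a sum of $r$ independent exponentials of rate $\lambda/d$. Hence $\E[e^{\lambda\tau_u/(2d)}]\le2^r$. Since $|S|\le(d+1)^r$, Jensen's inequality gives
\begin{align}
e^{\lambda\E[\tau]/(2d)}\le\sum_{u\in S}\E[e^{\lambda\tau_u/(2d)}]\le(2d+2)^r.
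\end{align}
Optional stopping and $A_\tau\supseteq S$ now yield $v_i\le\E[v_{A_\tau}]+\lambda_s\E[\tau]\le v_S+C_1r$.
\end{Proof}

In a connected graph, every node has at least $\sqrt n$ nodes within distance $\sqrt n$. The two lemmas therefore give $\Delta_0=O(\sqrt n)$.

\section{Bounds on Age for Arbitrary Source Policies}

Here, we give two limits that apply to every policy. The first is due to the finite speed of gossip, and the second to the finite rate of the source.

\subsection{Propagation Bound}

Let $\beta(r)$ be the largest number of nodes in a ball of radius $r$ in $G$, and let $r_0$ be the least positive integer with $r_0\beta(r_0)\ge n$. Since $\beta(r)\le(d+1)^r$, we have $r_0=\Omega(\log n)$.

\begin{lemma}\label{lem:propagation}
For every $\pi$ and $F$, $\Delta^\pi(F)\ge\kappa r_0/48$.
\end{lemma}

\begin{Proof}
Let $w=r_0/(24\lambda)$. As $n$ is large, $r_0\ge2$ and $\lambda_sw\ge1$. We say that a source transmission to node $u$ at time $s$ \emph{reaches} node $i$ if $i=u$, or if the links of some path from $u$ to $i$ transmit in order during $(s,s+w]$.

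Every node gossips at total rate at most $\lambda$. Hence, given the past at time $s$, the expected number of such paths from $u$ with $\ell$ links is at most $(\lambda w)^\ell/\ell!\le(e\lambda w/\ell)^\ell$. By the minimality of $r_0$, the expected number of nodes reached is at most
\begin{align}
\beta(r_0-1)+\sum_{\ell\ge r_0}\left(\frac{e}{24}\right)^\ell\le\frac{n}{r_0-1}+1\le\frac{3n}{r_0}.
\end{align}
Let $I_i(t)$ indicate that some source transmission made in $(t-w,t]$ reaches $i$. Each transmission counts for a duration $w$. Thus, the average of $\E[I_i(t)]$ over $i$ and $t\in[w,T]$ has limit superior at most $3\lambda w/r_0=\frac18$.

Let $K(t)=N(t)-N(t-w)$. If $I_i(t)=0$, then node $i$ has none of these $K(t)$ versions. Hence $\Delta_i(t)\ge K(t)-K(t)I_i(t)$. We have $\E[K(t)]=\lambda_sw$ and $\E[K(t)^2]\le2(\lambda_sw)^2$. Averaging and applying the Cauchy--Schwarz inequality gives $\Delta^\pi(F)\ge\lambda_sw-\sqrt{2(\lambda_sw)^2/8}=\lambda_sw/2$.
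\end{Proof}

In particular, $\Delta_0\ge\Delta^*(0)=\Omega(\log n)$.

\subsection{Partition Bound}

We say that $F$ \emph{cuts off} a set $S$ if it contains every link between $S$ and the other nodes.

\begin{lemma}\label{lem:partition}
If $F$ cuts off each of the disjoint sets $S_1,\ldots,S_q$, and $\sigma=\sum_j\sqrt{|S_j|}$, then every policy satisfies
\begin{align}
\Delta^\pi(F)\ge\frac{\kappa\sigma^2}{2n}-\frac12.
\end{align}
\end{lemma}

\begin{Proof}
Let $Y_j(t)$ count the versions generated since the last source transmission into $S_j$, or since time $0$ if there was none. Every node of $S_j$ has age at least $Y_j(t)$. Let $M_j$ be the number of source transmissions into $S_j$ during $[0,T]$. They split the $N(T)$ versions into $M_j+1$ runs, some possibly empty. At the generation times in a run of length $\ell$, $Y_j(t^-)$ takes the values $0,\ldots,\ell-1$. By convexity,
\begin{align}\label{eqn:runs}
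\int_0^TY_j(t^-)\,dN(t)\ge\frac{N(T)^2}{2(M_j+1)}-\frac{N(T)}{2}.
\end{align}
As the policy is causal, the left side has mean $\lambda_sT\langle Y_j\rangle$.

Let $M'=\sum_jM_j$. The Cauchy--Schwarz inequality gives both $\sum_j\frac{|S_j|}{M_j+1}\ge\frac{\sigma^2}{M'+q}$ and $\E\big[\frac{N(T)^2}{M'+q}\big]\ge\frac{(\lambda_sT)^2}{\E[M']+q}$. Multiplying (\ref{eqn:runs}) by $|S_j|$, summing over $j$ and taking means, we obtain
\begin{align}\label{eqn:finitepartition}
\bar v\ge\frac{\sigma^2}{2n}\cdot\frac{\lambda_sT}{\E[M']+q}-\frac12.
\end{align}
The lemma follows from $M'\le M(T)$ as $T\to\infty$.
\end{Proof}

We call a policy \emph{blind} if the law of its transmissions does not depend on $F$. The uniform policy is blind, as is any fixed assignment of unequal rates.

\begin{corollary}\label{cor:blind}
For every blind policy $\pi$ and $\tn\le n$, some $F$ with $|F|\le\tn$ gives $\Delta^\pi(F)\ge\frac{\kappa}{2}\lfloor\tn/d\rfloor-\frac12$. Hence, a blind policy can guarantee age $O(\Delta_0)$ only if $\tn=O(\Delta_0)=O(\sqrt n)$.
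\end{corollary}

\begin{Proof}
Let $q=\lfloor\tn/d\rfloor$, which we may assume is positive. For each $T$, some $q$ nodes together receive at most $\frac qn\E[M(T)]$ transmissions on average. One such set of nodes recurs along a sequence $T\to\infty$. We jam all links at these nodes and apply (\ref{eqn:finitepartition}) to the $q$ singletons along this sequence.
\end{Proof}

\section{Jammer Positioning Against an Adaptive Source}

By Lemma~\ref{lem:partition}, the jammers should look for sets whose boundary is small compared with the square root of their size. We find such sets by growing balls. The same procedure will later be applied to $G-F$ to prove the upper bound.

For $0<\gamma\le1$ and $1\le h\le\infty$, define
\begin{align}
\phi(s)=\gamma\min\{\sqrt s,h\},\quad \psi(s)=\frac{1}{\gamma}\max\left\{\sqrt s,\frac sh\right\},
\end{align}
so that $\phi(s)\psi(s)=s$.

\begin{lemma}\label{lem:carving}
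Let $H$ be a graph of maximum degree at most $d$, and let $m>0$. We can delete sets $S_1,\ldots,S_q$ from $H$, one after another, so that the following hold.

(a) $|S_j|<m$, and at most $\phi(|S_j|)$ links of $H$ join $S_j$ to nodes outside $S_1\cup\cdots\cup S_j$.

(b) $S_j$ lies in a ball of $H$ whose radius $\rho_j$ satisfies $\rho_j+1\le8d\psi(|S_j|)$.

(c) Every undeleted node has at least $m$ nodes within distance $8d\psi(m)$ in $H$.
\end{lemma}

\begin{Proof}
Call a ball of the current graph \emph{thin} if it has $b<m$ nodes and at most $\phi(b)$ links of the current graph leave it. As long as a thin ball exists, we delete one of smallest radius. This gives (a).

Consider concentric balls of radii $0,\ldots,r-1$ in the current graph, with sizes $b_0\le\cdots\le b_{r-1}<m$, none of which is thin. Since each outside node meets at most $d$ links, $b_{\ell+1}>b_\ell+\phi(b_\ell)/d$. Hence, for every integer $a\ge0$, at most $1+d\psi(2^a)\le2d\psi(2^a)$ of these sizes lie in $[2^a,2^{a+1})$. Using $\psi(2s)\ge\sqrt2\,\psi(s)$ to sum over $a$ gives
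\begin{align}\label{eqn:radius}
r\le\frac{2d\,\psi(b_{r-1})}{1-2^{-1/2}}\le7d\,\psi(b_{r-1}).
\end{align}
The smaller balls concentric with a deleted ball are not thin, so (\ref{eqn:radius}) and $\psi(1)\ge1$ give (b). At the end, no ball is thin. The balls around an undeleted node then grow until they have at least $m$ nodes, and (\ref{eqn:radius}) gives (c).
\end{Proof}

Next, we show that a large unjammed age forces this procedure to delete many sets. Intuitively, a stale node of a connected network is at the end of a long shortest path on which all balls grow slowly, and the deleted sets have to cover this path.

\begin{theorem}\label{thm:position}
There are constants $c_0,C_0>0$ such that, if $G$ is connected with maximum degree at most $d$ and $C_0n/\Delta_0\le\tn\le n$, then $\tn$ jammers can cut off disjoint sets $S_1,\ldots,S_\ell$ with
\begin{align}
\sum_{j=1}^{\ell}\sqrt{|S_j|}\ge c_0\Delta_0\sqrt{\tn}.
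\end{align}
\end{theorem}

\begin{Proof}
If $\tn>\Delta_0^2$, we isolate $\lfloor\tn/d\rfloor\ge\Delta_0\sqrt{\tn}/(2d)$ single nodes. So, assume that $\tn\le\Delta_0^2$. Let
\begin{align}
\epsilon=\frac{1}{2(64dC_1+\kappa+1)},\qquad C_0=\epsilon^{-3},
\end{align}
and put $D=\epsilon\Delta_0$ and $R=8dD$. We apply Lemma~\ref{lem:carving} to $G$ with $\gamma=\sqrt{\tn}/\Delta_0$, $h=\infty$ and $m=n/D$. The assumption $\tn\ge C_0n/\Delta_0$ gives
\begin{align}\label{eqn:psim}
\psi(m)=\frac{\sqrt m}{\gamma}=\Delta_0\sqrt{\frac{n}{\epsilon\Delta_0\tn}}\le D.
\end{align}
Thus $\rho_j<R$ for all $j$, and every undeleted node has at least $m$ nodes within distance $R$.

Let $U$ be the set of nodes that have no undeleted node within distance $R$. Choose a maximal family of \emph{centers} $x_1,\ldots,x_k\in U$ whose pairwise distances exceed $4R$. Assigning each node of $U$ to a center within distance $4R$ splits $U$ into $k$ cells.

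We first bound $k$ from below, by applying Lemmas~\ref{lem:drift} and~\ref{lem:distance} to the uniform policy without jammers. A node $i\notin U$ has at least $m$ nodes within distance $2R$, so $v_i\le2C_1R+\kappa D$. A node $i$ in a cell $Q$ has all of $Q$ within distance $8R$, so $v_i\le8C_1R+\kappa n/|Q|$. Averaging over all nodes,
\begin{align}
\Delta_0\le8C_1R+\kappa D+\kappa k\le\frac{\Delta_0}{2}+\kappa k.
\end{align}
Hence $k\ge\Delta_0/(2\kappa)$, which is at least $2$ for large $n$.

Since $G$ is connected, each center has a shortest path to another center. Keep the first $\lfloor R\rfloor+1$ nodes of this path. The resulting $k$ paths are at pairwise distances greater than $2R$, and by the definition of $U$ all their nodes were deleted. Any two nodes of $S_j$ are within distance $2\rho_j<2R$. Therefore, $S_j$ meets at most one of the paths, and since that path is a shortest path, it does so in at most $2\rho_j+1$ nodes. With $\sigma_\ell=\sum_{j\le\ell}\sqrt{|S_j|}$, Lemma~\ref{lem:carving}(b) gives
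\begin{align}
kR\le\sum_{j=1}^q(2\rho_j+1)\le\frac{16d}{\gamma}\,\sigma_q,
\end{align}
and consequently,
\begin{align}\label{eqn:sigmaq}
\sigma_q\ge\frac{\gamma kD}{2}\ge\frac{\epsilon}{4\kappa}\Delta_0\sqrt{\tn}.
\end{align}

It remains to respect the number of jammers. By Lemma~\ref{lem:carving}(a), all of $S_1,\ldots,S_\ell$ can be cut off with at most $\gamma\sigma_\ell$ jammers. This is at most $\tn$ whenever $\sigma_\ell\le\Delta_0\sqrt{\tn}$, and we take the largest such $\ell\le q$. If $\ell=q$, then (\ref{eqn:sigmaq}) applies. Otherwise, (\ref{eqn:psim}) gives $\sqrt{|S_{\ell+1}|}<\sqrt m\le\epsilon\sqrt{\tn}\le\frac12\Delta_0\sqrt{\tn}$, and so $\sigma_\ell\ge\frac12\Delta_0\sqrt{\tn}$. The theorem follows with $c_0=\min\{\frac{\epsilon}{4\kappa},\frac12\}$.
\end{Proof}

\section{Average Age of Bounded-Degree Networks with Jammers}

\subsection{Lower Bound for All Connected Networks}

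\begin{theorem}\label{thm:lower}
For a connected network of maximum degree at most $d$ with $\tn\le n$ jammers,
\begin{align}
\Delta^*(\tn)&=\Omega\left(\log n+\frac{\tn^2}{n}\right),\label{eqn:lower1}\\
\Delta^*(\tn)&=\Omega\left(\frac{\tn\Delta_0^2}{n}\right)\quad\text{if }\ \tn\ge\frac{C_0n}{\Delta_0}.\label{eqn:lower2}
\end{align}
Consequently, if $\Delta^*(\tn)\le K\Delta_0$ for some $K\ge1$, then
\begin{align}
\tn=O\left(K\min\left\{\sqrt{n\Delta_0},\frac{n}{\Delta_0}\right\}\right)=O(Kn^{2/3}).
\end{align}
\end{theorem}

\begin{Proof}
For (\ref{eqn:lower1}), we apply Lemma~\ref{lem:partition} to $\lfloor\tn/d\rfloor$ isolated nodes. For (\ref{eqn:lower2}), we apply it to the sets of Theorem~\ref{thm:position}. In both cases, the bound $\Delta^*(\tn)=\Omega(\log n)$ of Lemma~\ref{lem:propagation} absorbs the additive constants.

If $\Delta^*(\tn)\le K\Delta_0$, then (\ref{eqn:lower1}) gives $\tn=O(\sqrt{Kn\Delta_0})$. Further, either $\tn<C_0n/\Delta_0$, or (\ref{eqn:lower2}) gives $\tn=O(Kn/\Delta_0)$. Finally, the minimum is at most $(\sqrt{n\Delta_0})^{2/3}(n/\Delta_0)^{1/3}=n^{2/3}$.
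\end{Proof}

Since $\Delta^*(0)\le\Delta_0$, the same limit applies if robustness is measured against the optimal unjammed age $\Delta^*(0)$.

\subsection{Upper Bound for Vertex-Transitive Networks}

In this subsection, $G$ is vertex-transitive, i.e., any node can be mapped to any other by an automorphism. All balls of radius $r$ then have $\beta(r)$ nodes. Lemmas~\ref{lem:drift} and~\ref{lem:distance} give $\Delta_0\le(C_1+\kappa)r_0$. With Lemma~\ref{lem:propagation}, we get $\Delta_0=\Theta(r_0)$, in agreement with \cite{MM24}. From here on, we fix
\begin{align}\label{eqn:h}
h=\frac{\beta(r_0)}{r_0}\ge\max\left\{1,\frac{n}{r_0^2}\right\},
\end{align}
which plays the role of the width of the network. We write $\partial S$ for the set of links of $G$ that leave $S$.

\begin{lemma}\label{lem:routing}
Fix an integer $r\ge1$. For each node $i$, choose a uniform node in the ball of radius $r$ around $i$, and a uniform shortest path $P_i$ to it in $G$. Then, for any set $J$ of links,
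\begin{align}
\sum_i\Pr(P_i\text{ uses a link of }J)\le(r+1)|J|.
\end{align}
\end{lemma}

\begin{Proof}
By transitivity, $\sum_i\Pr(x\in P_i)$ is the same for all nodes $x$. Its sum over $x$ is at most $n(r+1)$, so it is at most $r+1$. We apply this to one endpoint of each link of $J$.
\end{Proof}

We use the following case of a theorem of Tessera and Tointon \cite[Thm.~1.12(ii)]{TT}. There are absolute constants $c_2,C_2>0$ such that every connected, locally finite, vertex-transitive graph satisfies, for all integers $r'\ge r\ge1$,
\begin{align}\label{eqn:TT}
\beta(r)\le c_2r^2\quad\Longrightarrow\quad\beta(r')\le C_2\frac{r'}{r}\beta(r).
\end{align}
For a product of a bounded number of cycles of lengths $\ell_1,\ell_2,\ldots$, such as the ring or the grid, an implication of this form follows directly from $\beta(r)=\Theta(\prod_a\min\{r,\ell_a\})$.

\begin{lemma}\label{lem:iso}
There is a constant $\eta\in(0,1]$ such that $|\partial S|\ge\eta\min\{\sqrt{|S|},h\}$ whenever $1\le|S|\le n/2$.
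\end{lemma}

\begin{Proof}
We claim that $\beta(r)\ge\min\{n,cr^2,chr\}$ for a constant $c>0$ and all integers $r\ge1$. For $r\le r_0$, this is (\ref{eqn:TT}) with $r'=r_0$. If $r>r_0$ and $\beta(r)<n$, then there is a shortest path $y_0,\ldots,y_r$. Consider the balls of radius $r_0$ around the nodes $y_{3ar_0}$, for integers $0\le a\le\frac{r-r_0}{3r_0}$. They are disjoint, they lie within distance $r$ of $y_0$, and there are at least $\frac{r}{6r_0}$ of them. Hence $\beta(r)\ge hr/6$, which proves the claim.

By the claim, $\beta(r)\ge2|S|$ for some positive integer $r=O(\max\{\sqrt{|S|},|S|/h\})$. For this $r$ and each $i\in S$, the path $P_i$ ends outside $S$ with probability at least $\frac12$. Lemma~\ref{lem:routing} with $J=\partial S$ gives $|S|/2\le(r+1)|\partial S|$, as required.
\end{Proof}

\begin{theorem}\label{thm:upper}
For a connected vertex-transitive network of degree at most $d$ with $\tn\le n$ jammers, both $\Delta^*(\tn)$ and $\max_{|F|\le\tn}\Delta^p(F)$ are
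\begin{align}
\Theta\left(\Delta_0+\frac{\tn\Delta_0^2}{n}+\frac{\tn^2}{n}\right).
\end{align}
Hence, a sequence of such networks is robust against $\tn$ jammers if and only if $\tn=O(\min\{\sqrt{n\Delta_0},n/\Delta_0\})$.
\end{theorem}

\begin{Proof}
The lower bound on $\Delta^*(\tn)$ follows from Lemma~\ref{lem:propagation} and Theorem~\ref{thm:lower}, since the middle term is $O(\Delta_0)$ when $\tn<C_0n/\Delta_0$. For the upper bound, fix $F$ with $|F|\le\tn$ and a horizon $T$, use the proportional policy, and let
\begin{align}
L=r_0+\frac{\tn}{h}+\frac{\tn^2}{n}.
\end{align}
By (\ref{eqn:h}) and $\Delta_0=\Theta(r_0)$, it suffices to prove $\bar v=O(L)$.

We apply Lemma~\ref{lem:carving} to $G-F$ with $\gamma=\eta/4$, with $h$ from (\ref{eqn:h}), and with $m=\min\{L^2,n/L\}\le n/2$. Since $\sqrt m\le L$ and $m/h\le r_0^2/L\le L$, we have $\psi(m)=O(L)$.

We first bound $\sigma=\sum_j\sqrt{|S_j|}$. A link belongs to at most two of the boundaries $\partial S_j$. If it belongs to at least one and is not jammed, then it is counted in Lemma~\ref{lem:carving}(a) for the first deleted set that it touches. With $W=\sum_j\min\{\sqrt{|S_j|},h\}$, Lemma~\ref{lem:iso} therefore gives
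\begin{align}
\eta W\le\sum_j|\partial S_j|\le2\tn+\frac{\eta}{2}W,
\end{align}
so that $W\le4\tn/\eta$. The sets with $|S_j|\le h^2$ contribute at most $W$ to $\sigma$. There are at most $W/h$ other sets, of total size at most $n$, and they contribute at most $\sqrt{nW/h}$. Hence,
\begin{align}\label{eqn:sigmaupper}
\sigma=O\left(\tn+\sqrt{n\tn/h}\right)=O(\sqrt{nL}).
\end{align}

Call node $i$ \emph{exposed} if fewer than $\beta(r_0)/2$ nodes are within distance $r_0$ of it in $G-F$. For $r=r_0$, the path $P_i$ of an exposed node uses a jammed link with probability more than $\frac12$. By Lemma~\ref{lem:routing}, the fraction $\theta$ of exposed nodes satisfies $\theta\le\min\{1,4r_0\tn/n\}$. Define
\begin{align}
s_i=\begin{cases}\beta(r_0)/2, & i\text{ is not exposed},\\
|S_j|, & i\text{ is exposed and }i\in S_j,\\
m, & i\text{ is exposed and undeleted}.\end{cases}
\end{align}
In each case, node $i$ has at least $s_i$ nodes within distance $O(L)$ in $G-F$. Lemmas~\ref{lem:drift} and~\ref{lem:distance} then give
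\begin{align}\label{eqn:nodebound}
v_i\le O(L)+\sqrt{\kappa n\bar v/s_i}.
\end{align}

If $m=n/L$, then $\theta/\sqrt m\le\sqrt{L/n}$. If $m=L^2$, then $\theta/\sqrt m\le4\tn/n\le4\sqrt{L/n}$. Together with (\ref{eqn:sigmaupper}) and $\beta(r_0)\ge n/r_0$, this gives
\begin{align}\label{eqn:average}
\frac1n\sum_i\frac{1}{\sqrt{s_i}}\le\sqrt{\frac{2r_0}{n}}+\frac{\sigma}{n}+\frac{\theta}{\sqrt m}=O\left(\sqrt{\frac Ln}\right).
\end{align}
Averaging (\ref{eqn:nodebound}) over $i$ now yields $\bar v=O(L+\sqrt{\bar vL})$. Since $\bar v$ is finite, $\bar v=O(L)$, uniformly in $F$ and $T$.
\end{Proof}

The upper bound needs some assumption beyond bounded degree. A complete binary tree has $\Delta_0=\Theta(\log n)$, but cutting the links between two consecutive levels produces $\Theta(\tn)$ subtrees of size $\Theta(n/\tn)$. By Lemma~\ref{lem:partition}, its age is then $\Omega(\tn)$ under every policy.

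\section{Results for Specific Networks}

We now evaluate the bounds on several topologies. Table~\ref{tab:summary} collects the resulting orders. Its last column is the largest order of $\tn$ against which the network is robust.

\begin{table}[t]
\centering
\caption{Orders of age and robustness with an optimal source.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Network & $\Delta^*(\tn)$ & Threshold\\
\hline
Ring & $\sqrt n+\tn$ & $\sqrt n$\\
Wrap-around square grid & $n^{1/3}+\tn^2/n$ & $n^{2/3}$\\
Cube-connected cycles & $\log n+\tn^2/n$ & $\sqrt{n\log n}$\\
\hline
Fully connected & $\log n+\tn^2/n^3$ & $n^{3/2}\sqrt{\log n}$\\
\hline
\end{tabular}
\end{table}

\subsection{Ring}

Here $\Delta_0=\Theta(\sqrt n)$, and Theorem~\ref{thm:upper} gives $\Delta^*(\tn)=\Theta(\sqrt n+\tn)$. Adaptation does not change the worst-case order, but it changes which attack achieves it. In the mini-ring model of \cite{KU22}, adjacent jammers are the most harmful and equidistant jammers are the least harmful. Equidistant jammers force age $\Omega(\tn)$ under every policy, by Lemma~\ref{lem:partition}. In contrast, $1\le\tn\le n/2$ adjacent jammers leave $\tn-1$ isolated nodes and one line of at least $n/2$ nodes. Under the proportional policy, Lemmas~\ref{lem:drift} and~\ref{lem:distance} give
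\begin{align}
\bar v\le C_1\sqrt n+\sqrt{\kappa\bar v}\left(n^{1/4}+\frac{\tn}{\sqrt n}\right),
\end{align}
so that $\bar v=O(\sqrt n+\tn^2/n)$. The ranking of the two placements is thus reversed when $\tn=\omega(\sqrt n)$ and $\tn=o(n)$.

\subsection{Grids and Networks of Logarithmic Diameter}

The product of two cycles of length $\sqrt n$ has $\beta(r)=\Theta(r^2)$ for $1\le r\le\sqrt n$. Hence $\Delta_0=\Theta(n^{1/3})$, and the grid is robust against $n^{2/3}$ jammers. By Theorem~\ref{thm:lower}, no sequence of connected bounded-degree networks has a threshold of larger order.

Every other exponent of $\Delta_0$ in $(0,\frac12]$ also occurs. Given such an exponent $a$, fix a positive integer $k$ with $\frac{1-2a}{k}\le a$. The product of one cycle of length $\Theta(n^{2a})$ and $k$ cycles of length $\Theta(n^{(1-2a)/k})$ has $r_0=\Theta(n^a)$. Its threshold is therefore $n^{\min\{(1+a)/2,\,1-a\}}$, which rises with $a$ up to $a=\frac13$ and falls afterwards.

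The cube-connected cycles are vertex-transitive, with degree $3$ and diameter $O(\log n)$. They have $\Delta^*(\tn)=\Theta(\log n+\tn^2/n)$, which meets (\ref{eqn:lower1}) for every $\tn\le n$. Thus, if the goal is only to match the age $O(\sqrt n)$ of the unjammed ring, then the largest number of jammers that a connected bounded-degree network can withstand is of order $n^{3/4}$.

\subsection{Fully Connected Network}

Lemmas~\ref{lem:drift} and~\ref{lem:partition} do not use the degree bound, so they also apply to the dense network of \cite{KU23}. The constants below depend only on $\lambda$ and $\lambda_s$.

\begin{theorem}\label{thm:complete}
For the fully connected network with $\tn\le\binom n2$ jammers, both $\Delta^*(\tn)$ and $\max_{|F|\le\tn}\Delta^p(F)$ are $\Theta(\log n+\tn^2/n^3)$.
\end{theorem}

\begin{Proof}
We repeat the proof of Lemma~\ref{lem:propagation} with $w=\frac{\ln n}{2\lambda}$. A transmission now reaches at most $\sum_{\ell\ge0}(\lambda w)^\ell/\ell!=\sqrt n$ nodes on average, and $\lambda w/\sqrt n\le\frac18$ for large $n$. Hence, every policy has age at least $\lambda_sw/2=\Omega(\log n)$. Lemma~\ref{lem:partition}, applied to $\lfloor\tn/n\rfloor$ isolated nodes, completes the lower bound.

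Under the proportional policy, (\ref{eqn:setage}) gives $v_i\le\sqrt{\kappa n\bar v}$ for all $i$, and so $\bar v\le\kappa n$. This settles the case $\tn>n^2/400$. Otherwise, let $B$ be the set of nodes with more than $n/10$ jammed links, so that $|B|\le20\tn/n\le n/20$.

If $S$ is disjoint from $B$ and $1\le|S|\le n/2$, then each node of $S$ has at least $n/3$ working links to nodes outside $B\cup S$. These links update $S$ at total rate at least $\lambda|S|/3$. By (\ref{eqn:gossipdrift}), some $u\notin B\cup S$ satisfies $v_S-v_{S\cup\{u\}}\le3\kappa/|S|$. Starting from any $i\notin B$, we add such nodes until the set has more than $n/2$ elements. Then (\ref{eqn:setage}) gives $v_i\le3\kappa(1+\ln n)+\sqrt{2\kappa\bar v}$. Using $v_i\le\sqrt{\kappa n\bar v}$ for $i\in B$, we obtain
\begin{align}
\bar v\le3\kappa(1+\ln n)+\sqrt{\kappa\bar v}\left(\sqrt2+\frac{20\tn}{n^{3/2}}\right),
\end{align}
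and therefore $\bar v=O(\log n+\tn^2/n^3)$.
\end{Proof}

\begin{thebibliography}{99}

\bibitem{KU22} P.~Kaswan and S.~Ulukus. Age of gossip in ring networks in the presence of jamming attacks. In \emph{Asilomar Conference}, 2022. arXiv:2205.03328.

\bibitem{Demers87} A.~Demers et al. Epidemic algorithms for replicated database maintenance. In \emph{ACM PODC}, 1987.

\bibitem{Yates21} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021.

\bibitem{BBU21} B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Age of gossip in networks with community structure. In \emph{IEEE SPAWC}, 2021.

\bibitem{SU23} A.~Srivastava and S.~Ulukus. Age of gossip on a grid. In \emph{Allerton Conference}, 2023.

\bibitem{MM24} T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710.

\bibitem{Survey} P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

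\bibitem{KU23} P.~Kaswan and S.~Ulukus. How robust are timely gossip networks to jamming attacks? arXiv:2303.11310.

\bibitem{MU23} P.~Mitra and S.~Ulukus. Age-aware gossiping in network topologies. arXiv:2304.03249.

\bibitem{MUfair} P.~Mitra and S.~Ulukus. A learning based scheme for fair timeliness in sparse gossip networks. Preprint, 2023.

\bibitem{HA26} I.~Hasan and A.~Arafa. Optimal sampling and transmission policy for information freshness in gossip networks. arXiv:2611.10952.

\bibitem{YCYW17} R.~D. Yates, P.~Ciblat, A.~Yener, and M.~Wigger. Age-optimal constrained cache updating. In \emph{IEEE ISIT}, 2017.

\bibitem{Kadota18} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Trans. Netw.}, 26(6), 2018.

\bibitem{Awerbuch85} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32(4), 1985.

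\bibitem{LR99} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46(6), 1999.

\bibitem{BS92} L.~Babai and M.~Szegedy. Local expansion of symmetrical graphs. \emph{Combin. Probab. Comput.}, 1(1), 1992.

\bibitem{CSC93} T.~Coulhon and L.~Saloff-Coste. Isop\'erim\'etrie pour les groupes et les vari\'et\'es. \emph{Rev. Mat. Iberoamericana}, 9(2), 1993.

\bibitem{Meyerson01} A.~Meyerson. Online facility location. In \emph{IEEE FOCS}, 2001.

\bibitem{TT} R.~Tessera and M.~Tointon. Sharp relations between volume growth, isoperimetry and escape probability in vertex-transitive graphs. arXiv:2001.01467. The cited theorem is proved in their paper Balls in groups: volume, structure and growth, arXiv:2403.02485.

\end{thebibliography}

\end{document}
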